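\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LOO}{R_{\mathrm{LOO}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A sharp span-rule and a high-probability span bound\\ for weighted SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted SVM gives every training instance its own penalty. Sarafis, Diou and Delopoulos extended two tools of Vapnik and Chapelle to this algorithm. The span bound controls the expected test error, but it grows with the diameter of the data and counts every bounded support vector as an error. The span-rule has neither defect, but it assumes that removing an instance leaves the other support vectors unchanged. In this work we prove that: (a) after one factor of two is inserted in the box constraints of the span, the span-rule is an upper bound on the leave-one-out error without that assumption; (b) the factor two is optimal; (c) the resulting bound, combined with an estimate for the ordinary span, is never larger than the span bound; and (d) a version of the span in which the support vectors share their box constraints bounds the test error of the trained model with high probability, with no logarithmic factor in the complexity term. Up to its constant, (d) contains the recent optimal margin bound of Hanneke and Kontorovich. It also allows soft margins, weights and a threshold, and replaces the radius of the data by spans. We give distributions on which both new bounds are $O(1/l)$ for $l$ instances, while the span, $\xi$-$\alpha$, support-vector-count and margin bounds all stay above a positive constant.
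\end{abstract}

\section{Introduction}

Weighted SVM (Lin and Wang, 2002) attaches a penalty $C_i$ to each instance $(\x_i,y_i)$. The penalties can express class imbalance or the reliability of a label. Since they have to be selected, one would like to assess a candidate model without retraining it.

The \emph{span} $S_p$ of a support vector (Vapnik and Chapelle, 2000) serves this purpose. It measures how well the other support vectors can replace $\x_p$. Sarafis, Diou and Delopoulos (2018) extended it to weighted SVM. Their main theorem, the span bound, charges an in-bound support vector with multiplier $\alpha_p$ at least $\alpha_pS_pD$, where $D$ is the diameter of the data. It charges one full error for every bounded support vector and for every undefined span. Their span-rule uses $\alpha_pS_p^2$ instead, treats all support vectors alike, and was much more effective in their experiments. However, the rule is justified only when the leave-one-out procedure preserves the categories of the remaining instances.

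Two questions follow. Can the span-rule be made a valid bound when the support vectors do change? Can spans control the error of the model that was actually trained, and not only its average over training sets? We answer both in the affirmative.

\subsection{Contribution of this work}
\begin{itemize}
\item Lemma~\ref{lem:main} and Theorem~\ref{thm:rule} turn the span-rule into an error bound that holds for every solution. No diameter appears, and bounded support vectors are not automatically errors.
\item Proposition~\ref{prop:sharp} shows that the constants of Lemma~\ref{lem:main} are optimal, and that no multiple of the original $\alpha_pS_p^2$ can take its place.
\item Corollary~\ref{cor:dom} improves the span bound of Sarafis et al.\ on each training set separately.
\item Theorem~\ref{thm:hp} is a span bound that holds with high probability. Corollaries~\ref{cor:hom} and~\ref{cor:cluster} are explicit cases. Both strengthen the bound of Hanneke and Kontorovich (2026), apart from its numerical constant.
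\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:related} reviews earlier bounds. Section~\ref{sec:main} states the results. Section~\ref{sec:selection} discusses hyperparameter selection, Section~\ref{sec:example} compares the bounds on a synthetic problem, and Section~\ref{sec:concl} concludes. The longer proofs are collected in Appendix~A.

\section{Preliminaries}\label{sec:prelim}

\subsection{The weighted SVM algorithm}
A training set $T_l$ consists of $l$ triples $(\x_i,y_i,C_i)$, with $y_i\in\{-1,+1\}$ and $C_i\in(0,\infty]$. The vectors $\x_i$ lie in a separable Hilbert space, so kernels are covered. The decision function $f(\x)=\w\cdot\x+b$ solves
\[
\min\ \tfrac12\|\w\|^2+\sum_iC_i\xi_i\qquad\text{s.t.}\quad y_if(\x_i)\ge1-\xi_i,\quad\xi_i\ge0 .
\]
The value $C_i=\infty$ means that $\xi_i=0$ is imposed. Statements about a solution presuppose that the problem is feasible, which is automatic for finite weights.

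Put $s_i=y_if(\x_i)-1$. The KKT conditions provide multipliers $0\le\alpha_i\le C_i$ with
\begin{equation}\label{eq:kkt}
\w=\sum_i\alpha_iy_i\x_i,\qquad\sum_i\alpha_iy_i=0,\qquad
s_i>0\Rightarrow\alpha_i=0,\qquad s_i<0\Rightarrow\alpha_i=C_i .
\end{equation}
If $b$ or the multipliers are not unique, any fixed measurable rule may select them. There are $n$ \emph{support vectors} ($\alpha_i>0$). The \emph{in-bound} ones form the set $\I=\{i:0<\alpha_i<C_i\}$ and have $s_i=0$. The other $m$ are \emph{bounded}. A solution is \emph{stable} if $\I\ne\emptyset$. We write $D$ for the diameter of the smallest ball containing the training vectors.

We also treat the SVM \emph{without threshold}, where $b=0$ and the second condition in \eqref{eq:kkt} is absent. Call coefficients $(\lambda_i)$ \emph{admissible} if $\sum_i\lambda_i=1$. For the SVM without threshold, call all coefficients admissible. In both cases,
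\begin{equation}\label{eq:affine}
f(\x)-\sum_i\lambda_if(\x_i)=\w\cdot\Big(\x-\sum_i\lambda_i\x_i\Big)
\end{equation}
for admissible coefficients. Results apply to both machines unless we say otherwise.

\subsection{The leave-one-out error theorem}
In probabilistic statements the triples are i.i.d., and $R(f)=\Pr\{yf(\x)\le0\}$ is the test error. Let $f^p$ be trained without instance $p$, and let $\LOO(T_l)=\frac1l\#\{p:y_pf^p(\x_p)\le0\}$. Instance $p$ is independent of $f^p$. Hence, if training is almost surely feasible,
\begin{equation}\label{eq:loo}
E[\LOO(T_l)]=E[R(f_{T_{l-1}})].
\end{equation}
Symbols without a superscript refer to the model trained on all of $T_l$.

\section{Related Work}\label{sec:related}

We first review bounds that rest on \eqref{eq:loo}, and then bounds that hold with high probability.

For the SVM without threshold, Jaakkola and Haussler (1999) showed that a leave-one-out error requires $\alpha_p\|\x_p\|^2\ge y_pf(\x_p)$. Zhang (2003) developed estimates of this kind for general kernel methods, and Raginsky and Recht (2026) give a recent treatment of the hard-margin case. With a threshold, the $\xi$-$\alpha$ bound (Joachims, 2000; Yang et al., 2015) counts the instances with $2\alpha_pR_\Delta^2+\xi_p\ge1$, where $R_\Delta^2$ bounds the range of the inner products $\x_i\cdot\x_j$.

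Extending Vapnik and Chapelle (2000), Sarafis et al.\ (2018, Theorem~1) proved, for stable solutions,
\begin{equation}\label{eq:old}
E[R(f_{T_{l-1}})]\le E\left[\frac{S\sum_{p\in\I,\,S_p<\infty}\alpha_p\max(D,1/\sqrt{C_p})+k+m}{l}\right].
\end{equation}
Here $k$ counts the in-bound support vectors whose span is undefined (we write $S_p=\infty$), and $S$ is the largest of the other in-bound spans. If the in-bound and bounded sets survive the removal of $\x_p$, they obtain $y_p(f(\x_p)-f^p(\x_p))=\alpha_pS_p^2$, which gives the span-rule.

Chapelle et al.\ (2002) smoothed the span by a quadratic penalty on its coefficients. A related penalty appears in Section~\ref{sec:hp}. Wang et al.\ (2018) derive approximate leave-one-out formulas for nonsmooth losses. Exact methods (Cauwenberghs and Poggio, 2001; Franc et al., 2008) continue the optimization after each removal. Okumura et al.\ (2015) use optimality conditions to confine the leave-one-out solution to a ball, for differentiable losses with all coefficients regularized. The proof of our Lemma~\ref{lem:main} likewise compares two sets of optimality conditions.

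High-probability bounds of order $(n+\ln(1/\delta))/l$ follow from stable compression and from scenario optimization (Bousquet et al., 2020; Hanneke and Kontorovich, 2021; Campi and Garatti, 2021). Margin bounds that are uniform over hyperplanes (Gr{\o}nlund et al., 2020; Larsen and Schalburg, 2025) involve $r^2\|\w\|^2$ and a logarithmic factor, where $r$ is the radius of the data. For the hard-margin SVM, Hanneke and Kontorovich (2021) stated a bound without this factor, based on an assertion about the number of support vectors. Hanneke and Kontorovich (2026) proved independently of that assertion that, with probability at least $1-\delta$, the hard-margin SVM without threshold satisfies
\begin{equation}\label{eq:hk}
R(f)\le\frac{648}{l}\Big(r^2\|\w\|^2+\ln\frac1\delta\Big),\qquad r=\max_i\|\x_i\| .
\end{equation}

This last paper is the closest to our Theorem~\ref{thm:hp}, and we adopt its strategy. The counting of misclassified deletion sets, the KKT identity for the variance of $\w$, the two-case entropy induction and the ghost-sample moment identity all come from it. We add three ingredients. A covariance estimate replaces norms by spans and handles the threshold and the box constraints. An integral potential gives each support vector its own scale. A random restriction, modelled on the probabilistic proof of set-pair inequalities (Bollob\'as, 1965; Tuza, 1987), deals with the support vectors that cannot be replaced.

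\section{Span-Rule and Span Bound for Weighted SVM}\label{sec:main}

Section~\ref{sec:theta} bounds the effect of removing one instance. Section~\ref{sec:rule} derives the bound in expectation, and Section~\ref{sec:hp} gives the bound with high probability.

\subsection{The $\theta$-span of a support vector}\label{sec:theta}
For a support vector $\x_p$ and $\theta\ge1$, let
\[
\Lambda_p(\theta)=\Big\{\sum_{i\in\I\setminus\{p\}}\lambda_i\x_i:\ \lambda\text{ admissible},\ \ 0\le\alpha_i+\theta\,y_iy_p\alpha_p\lambda_i\le C_i\ \ \forall i\in\I\setminus\{p\}\Big\}.
\]
The \emph{$\theta$-span} $S_p(\theta)$ is the distance from $\x_p$ to this set, and is $\infty$ if the set is empty. The usual span is $S_p=S_p(1)$. In $S_p(2)$ the other support vectors must be able to absorb twice the removed multiplier.

We may also use instances outside $\I$, at a price given by their distance from the margin. For any instance $p$, define
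\begin{equation}\label{eq:Gamma}
\Gamma_p=\inf_{\tau,\lambda}\ \frac{1}{\tau-\alpha_p}\bigg(\frac{\tau^2}{4}\Big\|\x_p-\sum_{i\ne p}\lambda_i\x_i\Big\|^2+\tau\sum_{i\ne p}|\lambda_i|\,|s_i|\bigg).
\end{equation}
The infimum is over $\tau>\alpha_p$ and admissible $(\lambda_i)_{i\ne p}$ with $0\le\alpha_i+\tau y_iy_p\lambda_i\le C_i$, and $\inf\emptyset=\infty$.

\begin{lemma}\label{lem:main}
Every instance satisfies $y_p(f(\x_p)-f^p(\x_p))\le\Gamma_p$. For every support vector, in-bound or bounded, and every $\theta>1$,
\begin{equation}\label{eq:theta}
y_p\big(f(\x_p)-f^p(\x_p)\big)\le\Gamma_p\le\frac{\theta^2}{4(\theta-1)}\,\alpha_pS_p(\theta)^2 .
\end{equation}
In particular, $y_p(f(\x_p)-f^p(\x_p))\le\alpha_pS_p(2)^2$.
\end{lemma}
The proof is given in Appendix A.1.

Without threshold, the choice $\lambda=0$, $\theta=2$ gives the Jaakkola--Haussler bound. For a stable solution, every instance with $\alpha_p=0$ has $\Gamma_p=0$: concentrate $\lambda$ on one element of $\I$ and let $\tau\to0$.

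\begin{proposition}\label{prop:sharp}
For each $\theta\in(1,2]$ there is a stable solution with threshold, on four points in the plane, and a support vector $\x_p$ for which all three terms of \eqref{eq:theta} equal $2/(\theta-1)$, while $\alpha_pS_p^2\le2$.
\end{proposition}
The proof is given in Appendix A.2.

Thus $2$ is the smallest $\theta$ for which $\alpha_pS_p(\theta)^2$ always bounds the change of the output. Letting $\theta\to1$ shows that no constant multiple of $\alpha_pS_p^2$ does so.

\subsection{Span-rule as an error bound}\label{sec:rule}

\begin{theorem}\label{thm:rule}
Let $t_l^+=\frac1l\#\{p:\Gamma_p\ge y_pf(\x_p)\}$. Every solution satisfies $\LOO(T_l)\le t_l^+$, and therefore
\[
E[R(f_{T_{l-1}})]\le E[t_l^+].
\]
For a stable solution,
\begin{equation}\label{eq:rule}
\LOO(T_l)\le t_l^+\le\frac1l\,\#\big\{p:\ \alpha_p>0,\ \ \alpha_pS_p(2)^2\ge y_pf(\x_p)\big\}.
\end{equation}
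\end{theorem}
Indeed, by Lemma~\ref{lem:main}, $y_pf^p(\x_p)\le0$ implies $\Gamma_p\ge y_pf(\x_p)$, and \eqref{eq:loo} gives the expectation. For \eqref{eq:rule}, use \eqref{eq:theta} on the support vectors and $\Gamma_p=0<y_pf(\x_p)$ on the other instances.

The right side of \eqref{eq:rule} is the span-rule with $S_p(2)$ in place of $S_p$. The two coincide whenever the coefficients that attain each $S_p$ also satisfy the doubled constraints. This condition can be checked on the trained model.

It can happen that $\Lambda_p(2)$ is empty while $\Lambda_p(1)$ is not. The next lemma covers that case. It refines Lemma~2 of Sarafis et al.\ by removing the term $1/\sqrt{C_p}$ and admitting bounded support vectors.

\begin{lemma}\label{lem:D}
Consider the SVM with threshold and a support vector with $S_p<\infty$. If the solution without $\x_p$ is stable, then $y_p(f(\x_p)-f^p(\x_p))\le\alpha_pS_pD$.
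\end{lemma}
The proof is given in Appendix A.1.

\begin{corollary}\label{cor:dom}
Consider the SVM with threshold. Suppose, as in the setting of \eqref{eq:old}, that the solutions (full and leave-one-out) are stable. Then
\begin{align*}
l\,\LOO(T_l)&\le\#\big\{p:\ \alpha_p>0,\ \ \min(\Gamma_p,\alpha_pS_pD)\ge y_pf(\x_p)\big\}\\
&\le S\sum_{p\in\I,\,S_p<\infty}\alpha_p\max(D,1/\sqrt{C_p})+k+m ,
\end{align*}
where $\alpha_pS_pD$ is read as $\infty$ if $S_p=\infty$.
\end{corollary}
The first inequality combines Lemmas~\ref{lem:main} and~\ref{lem:D}. For the second, an in-bound support vector with $S_p<\infty$ is counted only if $\alpha_pS_pD\ge1$, and there are $k+m$ other support vectors. So the new count never exceeds the numerator of \eqref{eq:old}. Section~\ref{sec:example} shows that its expectation can be smaller by a factor of $l$.

\subsection{Span bound with high probability}\label{sec:hp}
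A tail bound must control the removal of many instances at once. We therefore let the support vectors share the room available in the box constraints. The \emph{capacity} of instance $j$ is $c_j=\min(\alpha_j,C_j-\alpha_j)$. It is positive exactly for $j\in\I$.

Fix $\gamma\in(0,1]$ and $\kappa\ge1$. A \emph{$(\gamma,\kappa)$-plan} for a trained model consists of:
\begin{itemize}
\item a set $P$ of support vectors, in-bound or bounded, with $y_pf(\x_p)\ge\gamma$;
\item admissible coefficients $(\lambda_{pj})_{j\in\I}$ for each $p\in P$, where $j=p$ is allowed;
\item a partition $\G$ of $\I$ into groups, such that the \emph{loads}
\[
L_{pG}=\max_{j\in G}\frac{\alpha_p|\lambda_{pj}|}{c_j}\qquad\text{satisfy}\qquad\sum_{p\in P}L_{pG}\le\kappa\quad\text{for all }G\in\G .
\]
\end{itemize}
The \emph{shared span} of $p\in P$ and the \emph{cost} of the plan are
\[
\tilde S_p=\Big\|\x_p-\sum_{j\in\I}\lambda_{pj}\x_j\Big\|,\qquad
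Q=\sum_{p\in P}\Big(\alpha_p\tilde S_p^2+\sum_{G\in\G}L_{pG}^2\Big).
\]
Plans always exist, since $P$ may be empty.

\begin{theorem}\label{thm:hp}
Fix $\varepsilon,\gamma\in(0,1]$, $\kappa\ge1$ and $\delta\in(0,1)$, and put $K=2^{23}\gamma^{-2}\varepsilon^{-4}$. For every distribution of the triples, with probability at least $1-\delta$, either training on $T_l$ is infeasible or the trained model satisfies
\[
R(f)\le(1+\varepsilon)\,\frac{n-|P|}{l}+K\,\frac{Q+\kappa\ln(2/\delta)}{l}
\]
simultaneously for all its $(\gamma,\kappa)$-plans.
\end{theorem}
The proof is given in Appendix A.3.

The theorem needs neither stability nor bounded data, and the plan may be chosen after training. The term $n-|P|$ plays the role of $k+m$ in \eqref{eq:old}. We now give two explicit plans.

\begin{corollary}\label{cor:hom}
Consider the SVM without threshold, and let $m_\gamma=\#\{i:y_if(\x_i)<\gamma\}$. On the event of Theorem~\ref{thm:hp} with $\kappa=1$,
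\[
R(f)\le(1+\varepsilon)\frac{m_\gamma}{l}+\frac Kl\Big(\sum_{p:\,y_pf(\x_p)\ge\gamma}\min\big(1,\alpha_p\|\x_p\|^2\big)+\ln\frac2\delta\Big).
\]
\end{corollary}
To see this, let $P$ contain the support vectors with $y_pf(\x_p)\ge\gamma$ and $\alpha_p\|\x_p\|^2\le1$. Take all coefficients equal to zero, and use $1+\varepsilon\le K$.

For a hard margin, $m_1=0$ and $\sum_p\alpha_p=\|\w\|^2$. The sum is then at most $\min(n,r^2\|\w\|^2)$. Hence even this plan gives both \eqref{eq:hk} and the support-vector-count bound, up to constants.

\begin{corollary}\label{cor:cluster}
On the event of Theorem~\ref{thm:hp} with $\gamma=\kappa=1$, let $G_1,\dots,G_J$ be any disjoint nonempty sets of support vectors with $\alpha_p\le C_p/2$. Let $\bar\x_j$ be the $\alpha$-weighted mean of $G_j$, and let $n_0$ count the support vectors outside these sets. Then
\[
R(f)\le(1+\varepsilon)\frac{n_0}{l}+\frac Kl\Big(J+\sum_{j=1}^J\sum_{p\in G_j}\alpha_p\|\x_p-\bar\x_j\|^2+\ln\frac2\delta\Big).
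\]
\end{corollary}
Here we take $P=\bigcup_jG_j$ and represent each $p\in G_j$ by $\bar\x_j$. The groups are the sets $G_j$ and the rest of $\I$. Since $c_i=\alpha_i$ on $P$, the only nonzero load of $p\in G_j$ is $L_{pG_j}=\alpha_p/\sum_{i\in G_j}\alpha_i$. The loads on $G_j$ sum to $1$, so their squares sum to at most $1$.

The test error is therefore controlled by the number of clusters of support vectors and the scatter within them. Distances between clusters do not enter. Taking a single cluster, and charging each in-bound vector with $\alpha_p>C_p/2$ the amount $1+\varepsilon\le4\alpha_p/C_p$, we obtain in particular
\[
R(f)\le(1+\varepsilon)\frac ml+\frac Kl\Big(\sum_{p\in\I}\alpha_p\max(D^2,1/C_p)+1+\ln\frac2\delta\Big).
\]

\section{Hyperparameter selection using the new bounds}\label{sec:selection}
The rule \eqref{eq:rule} can replace the span-rule in the selection procedure of Sarafis et al. Each candidate is trained once. Computing $S_p(2)$ requires the same quadratic program as the box-constrained $S_p$, with rescaled boxes. The program need not be solved to optimality, because every feasible point of \eqref{eq:Gamma} gives a valid bound.

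A bound in expectation does not carry over to a candidate chosen with the same data, whereas Theorem~\ref{thm:hp} does. Suppose that $N$ candidates are fixed in advance, each consisting of a kernel and a map from an instance and its importance score to a weight. With $\delta/N$ in place of $\delta$, the theorem holds for all candidates at once, and so for the selected one.

\section{Comparison on a synthetic problem}\label{sec:example}
The following comparison is analytic. Fix $l\ge300$. Let $\sigma$ and $y$ be uniform signs and let $\mathbf e$ be uniform on $l^3$ orthonormal vectors, all independent. Put
\[
\x=(\sigma l,\ y,\ \mathbf e),\qquad C=2 .
\]
There is one large irrelevant feature, one informative feature, and high-dimensional noise. Let $\mathcal E$ be the event that the $l$ noise vectors are distinct and that each of the four cells $(\sigma,y)$ contains at least $l/8$ instances. The union bound and Hoeffding's inequality give $\Pr(\mathcal E^c)\le1/(2l)+4e^{-l/32}\le1/l$.

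\paragraph{The solution.}
The second coordinate separates the data with unit margin. The hard-margin solution thus has $\sum_i\alpha_i=\|\w\|^2\le1$, and it is also the solution for $C=2$. On $\mathcal E$ the vectors are linearly independent, so the multipliers are unique. By symmetry they are constant on cells, and hence $\alpha_i\le8/l$. The means of the cells $(+,+)$ and $(+,-)$ are at squared distance at most $4+16/l\le5$, so $\|\w\|^2\ge4/5$. Consequently some cell has total multiplier at least $1/5$, and its members have $\alpha_i\ge1/(5l)$. All of this holds with or without threshold.

\paragraph{The new bounds.}
On $\mathcal E$, any other member of the cell of a support vector $\x_p$ lies in $\Lambda_p(2)$. Therefore $\alpha_pS_p(2)^2\le16/l<1$ and $t_l^+=0$. It follows that $E[t_l^+]\le1/l$, and the count in Corollary~\ref{cor:dom} has expectation at most $1$. With the cells of support vectors as clusters, the bound of Corollary~\ref{cor:cluster} is at most $K(5+\ln(2/\delta))/l$ on $\mathcal E$.

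\paragraph{The earlier bounds.}
On $\mathcal E$ we have $k=0$ and $D\ge2l$. Also $S_p\ge1$, because no other instance has a component along the noise vector of $\x_p$. The fraction in \eqref{eq:old} is then at least $8/5$, so the span bound exceeds $1$. The cell found above makes the support-vector-count, $\xi$-$\alpha$ and Jaakkola--Haussler bounds at least $1/8$ on $\mathcal E$. Finally $r^2\|\w\|^2/l\ge4l/5$ there, so \eqref{eq:hk} and the uniform margin bounds are vacuous.

\section{Conclusions}\label{sec:concl}
Doubling the multiplier in the box constraints makes the span-rule a valid error bound (Theorem~\ref{thm:rule}), and no smaller factor suffices for the underlying inequality (Proposition~\ref{prop:sharp}). This leads to an improvement of the span bound on every training set with stable solutions (Corollary~\ref{cor:dom}). Sharing the constraints gives a span bound for the trained model itself (Theorem~\ref{thm:hp}).

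The constant in Theorem~\ref{thm:hp} is far too large for numerical use, and it exceeds that of \eqref{eq:hk} in the case covered there. We do not claim that its dependence on $\varepsilon$ is optimal. We also do not know whether the limit $\kappa$ on the total load can be dispensed with.

\section*{Appendix A. Proofs}

\subsection*{A.1\quad Proofs of Lemmas~\ref{lem:main} and~\ref{lem:D}}
Fix $p$, and mark the solution without $\x_p$ by a superscript $p$. Put
\[
\uu=y_p(\w-\w^p),\qquad g_i=y_p\big(f(\x_i)-f^p(\x_i)\big),\qquad t_i^*=y_iy_p(\alpha_i^p-\alpha_i)\quad(i\ne p).
\]
By \eqref{eq:kkt}, $\uu=\alpha_p\x_p-\sum_{i\ne p}t_i^*\x_i$. If there is a threshold, then also $\sum_{i\ne p}t_i^*=\alpha_p$. In either case, taking the inner product with $\uu$ gives
\begin{equation}\label{eq:u}
\|\uu\|^2=\alpha_pg_p-\sum_{i\ne p}t_i^*g_i .
\end{equation}
Conditions \eqref{eq:kkt} imply $(a-\alpha_i)s_i\ge0$ for every real $a\in[0,C_i]$, and likewise for the second solution. Let $i\ne p$ and let $t$ be such that $a=\alpha_i+y_iy_pt\in[0,C_i]$. Since $g_i=y_iy_p(s_i-s_i^p)$,
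\begin{equation}\label{eq:mono}
(t_i^*-t)g_i=(a-\alpha_i^p)s_i^p+(\alpha_i^p-\alpha_i)s_i-(a-\alpha_i)s_i\ge-|t|\,|s_i| .
\end{equation}
Now let $\tau>0$, let $\lambda$ be admissible with $0\le\alpha_i+\tau y_iy_p\lambda_i\le C_i$, and put $\vv=\x_p-\sum_{i\ne p}\lambda_i\x_i$. By \eqref{eq:affine}, $\sum_{i\neq p}\lambda_ig_i=g_p-\uu\cdot\vv$. Summing \eqref{eq:mono} with $t=\tau\lambda_i$ and using \eqref{eq:u}, we obtain
\begin{equation}\label{eq:master}
(\tau-\alpha_p)g_p\le\tau\,\uu\cdot\vv-\|\uu\|^2+\tau\sum_{i\ne p}|\lambda_i|\,|s_i| .
\end{equation}

\emph{Lemma~\ref{lem:main}:} We have $\tau\,\uu\cdot\vv-\|\uu\|^2\le\tau^2\|\vv\|^2/4$. Dividing \eqref{eq:master} by $\tau-\alpha_p>0$ and taking the infimum gives $g_p\le\Gamma_p$. For \eqref{eq:theta}, take $\tau=\theta\alpha_p$ and restrict $\lambda$ to $\I\setminus\{p\}$, where $s_i=0$.

\emph{Lemma~\ref{lem:D}:} Let $\lambda$ define a point of $\Lambda_p(1)$, and extend it by zero. Inequality \eqref{eq:master} with $\tau=\alpha_p$ gives $\|\uu\|\le\alpha_p\|\vv\|$. Hence $\|\uu\|\le\alpha_pS_p$.

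Suppose that $g_i>0$ for all $i\ne p$. As $\lambda_is_i=0$, inequality \eqref{eq:mono} gives $t_i^*\ge\alpha_p\lambda_i$ for all $i\ne p$. Both sides sum to $\alpha_p$, so they are equal. In particular $\alpha_i^p=\alpha_i$ for $i\notin\I\cup\{p\}$. An in-bound support vector $j$ of the second solution therefore belongs to $\I$. Then $s_j=s_j^p=0$ and $g_j=0$, a contradiction.

So $g_j\le0$ for some $j\ne p$, and $g_p\le g_p-g_j=\uu\cdot(\x_p-\x_j)\le\alpha_pS_pD$. \hfill$\blacksquare$

\subsection*{A.2\quad Proof of Proposition~\ref{prop:sharp}}
Let $L=4/(\theta-1)-2\ge2$ and let all weights equal $1$. The positive instances are $\x_p=(-L,1)$, $\x_1=(2,1)$ and $\x_2=(2L-2,1)$. The negative instance is $\x_3=(0,-1)$. Conditions \eqref{eq:kkt} hold for
\begin{align*}
(\alpha_p,\alpha_1,\alpha_2,\alpha_3)&=(\tfrac14,\tfrac18,\tfrac18,\tfrac12),&\w&=(0,1),&b&=0,\\
(\alpha_1^p,\alpha_2^p,\alpha_3^p)&=(\tfrac14,0,\tfrac14),&\w^p&=(\tfrac12,\tfrac12),&b^p&=-\tfrac12 .
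\end{align*}
Thus $f(\x_p)-f^p(\x_p)=1+L/2=2/(\theta-1)$.

Put $\tau=\theta\alpha_p=\frac14+\frac1{L+2}$ and $\tau\lambda=(\frac1{L+2}-\frac18,-\frac18,\frac12)$. Then $\sum_i\lambda_i=1$. The numbers $\alpha_i+\tau y_i\lambda_i$ are $\frac1{L+2},0,0$, so the box constraints hold. Moreover $\tau(\x_p-\sum_i\lambda_i\x_i)=(-1,1)$. The right side of \eqref{eq:theta} is therefore at most $2/(4(\tau-\alpha_p))=2/(\theta-1)$, which forces equality throughout.

Finally, $\lambda=(\frac12,-\frac12,1)$ defines a point of $\Lambda_p(1)$, with $\x_p-\sum_i\lambda_i\x_i=(-2,2)$. Hence $\alpha_pS_p^2\le2$. \hfill$\blacksquare$

\subsection*{A.3\quad Proof of Theorem~\ref{thm:hp}}
We first bound a weighted count of deletion sets inside a fixed set $Z$. We then take $Z$ at random, and finally convert the count into moments of $R(f)$. Put
\[
\eta=\frac{\varepsilon^2}{256},\qquad a=\eta\gamma,\qquad\rho=\frac a{8\kappa},\qquad
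\Phi=\min_{\text{plans}}\Big(\frac{n-|P|}{1-\rho}+\frac{64}{a^2}\,Q\Big).
\]
The minimum is attained and is measurable, because there are finitely many pairs $(P,\G)$ and the load constraints confine the coefficients to compact sets. If training is infeasible, set $\Phi=\infty$ and $R(f)=0$.

Fix $q\ge0$ and a list of $l+q$ instances. For a set $B$ of $q$ indices, a superscript $B$ refers to the model trained on the other $l$ instances and to a fixed plan that attains $\Phi^B$. We define $s_i^B=y_if^B(\x_i)-1$ for all $l+q$ indices. We set $\alpha_i^B=c_i^B=0$ for $i\in B$, and $\tilde S_i^B=0$ for $i\notin P^B$. Let $\mathcal B$ be the family of those $B$ for which training is feasible and $y_if^B(\x_i)\le0$ for all $i\in B$.

For an index set $Z$, let $\F_Z$ consist of the sets $B\in\mathcal B$ such that
\begin{enumerate}
\item[(i)] $B\subseteq Z$;
\item[(ii)] every support vector of $f^B$ that lies in $Z$ belongs to $P^B$;
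\item[(iii)] $\sum_{p\in P^B\cap Z}L_{pG}^B\le a/4$ for all $G\in\G^B$.
\end{enumerate}
For $B\in\F_Z$, the definition of $\mathcal B$, condition (ii) and \eqref{eq:kkt} give
\begin{equation}\label{eq:gap}
s_i^B\le-1\quad(i\in B),\qquad s_i^B\ge\gamma-1\quad(i\in Z\setminus B).
\end{equation}

\begin{lemma}\label{lem:count}
Let $k_Z(B)=24a^{-2}\sum_{i\in Z}\alpha_i^B(\tilde S_i^B)^2$. Then
\[
\sum_{B\in\F_Z}e^{-k_Z(B)}\le(q+1)e^{\varepsilon q/4}.
\]
\end{lemma}

\emph{Setting up the induction.} Assume $\F_Z\neq\emptyset$, and let $B$ have an arbitrary law $\mu$ on $\F_Z$. Inside expectations we omit the superscript $B$. Write
\[
\chi_i=\mathbf 1\{i\in B\},\qquad\pi_i=E\chi_i,\qquad\nu_i=\|E[(\chi_i-\pi_i)\w]\|,\qquad V=E\|\w-E\w\|^2 .
\]
With the increasing function $\varphi(t)=\frac12\min(t^2,\sqrt t)$, define
\[
U(\beta)=E\sum_{i\in Z}\alpha_i\,\varphi\Big(\frac{16\tilde S_i^2\beta}{a^2}\Big),\qquad
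\Psi=\int_0^\infty\min\big(V,U(\beta)\big)\frac{d\beta}{\beta^2},\qquad W=q-\#\{i:\pi_i=1\}.
\]
Since $\int_0^\infty\varphi(t)t^{-2}dt=3/2$, we have $0\le\Psi\le E\,k_Z(B)$. Also $0\le W\le q$. We claim that the Shannon entropy of $\mu$, in nats, satisfies
\begin{equation}\label{eq:entropy}
H(\mu)\le\Psi+\frac\varepsilon4W+\ln(q+1).
\end{equation}
The lemma follows by taking $\mu(B)$ proportional to $e^{-k_Z(B)}$, since then $H(\mu)-E\,k_Z(B)=\ln\sum_Be^{-k_Z(B)}$.

We prove \eqref{eq:entropy} by induction on the size of the support of $\mu$. Suppose first that $V=0$, which includes point masses. By \eqref{eq:gap}, $B=\{i\in Z:y_if^B(\x_i)\le0\}$, and the functions $f^B$ differ only in their thresholds. The positively labelled parts of the sets $B$ are therefore nested, and so are the negatively labelled parts. As $|B|=q$, a set is determined by its number of positive labels. Hence $H(\mu)\le\ln(q+1)$.

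Now let $V>0$. We will condition on $\chi_i$ for an index with $0<\pi_i<1$. Both conditional laws have smaller support. Let $h$ be the binary entropy. After averaging over the two conditional laws:
\begin{itemize}
\item $H$ decreases by $h(\pi_i)$, by the chain rule;
\item $W$ decreases by at least $\pi_i$, and $U(\beta)$ is unchanged;
\item $V$ decreases by $\Delta_i=\nu_i^2/(\pi_i(1-\pi_i))$, by the law of total variance.
\end{itemize}
The minimum is concave, so the average of $\Psi$ is at most
\begin{equation}\label{eq:psi}
\int_0^\infty\min\big(V-\Delta_i,U(\beta)\big)\frac{d\beta}{\beta^2}\le\Psi .
\end{equation}
It suffices to find $i$ for which $\Psi+\varepsilon W/4$ decreases on average by at least $h(\pi_i)$. We will use $h(\pi)\le2\sqrt\pi$, which follows from $-\pi\ln\pi\le\sqrt\pi$ and $-(1-\pi)\ln(1-\pi)\le\pi$.

\medskip
\emph{Case 1: some $\pi_i\in[1-\eta,1)$.} Then $h(\pi_i)=h(1-\pi_i)\le2\sqrt\eta=\varepsilon/8\le\varepsilon\pi_i/4$. The decrease of $W$ suffices.

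\medskip
\emph{Case 2: every $\pi_i$ is less than $1-\eta$ or equal to $1$.} Put
\[
\bar\alpha_i=E\alpha_i,\qquad\bar c_i=Ec_i,\qquad d_i=E[\chi_i|s_i|],\qquad M=\sum_i\bar\alpha_id_i .
\]
By \eqref{eq:gap}, $d_i\ge\pi_i$, and by (i), $d_i=0$ outside $Z$. Expanding $\w-E\w$ by \eqref{eq:kkt} gives
\[
V=E[(\w-E\w)\cdot\w]=\sum_iE[(\alpha_i-\bar\alpha_i)s_i].
\]
Here a threshold cancels because $\sum_iy_i(\alpha_i-\bar\alpha_i)=0$, and the constant in $s_i$ cancels because $E(\alpha_i-\bar\alpha_i)=0$.

If $i\in B$, then $(\alpha_i-\bar\alpha_i)s_i=\bar\alpha_i|s_i|$. If $i\notin B$, then $(\alpha_i-\bar\alpha_i)s_i\le-\bar c_i|s_i|$. Indeed, $s_i>0$ forces $\alpha_i=0$, and $\bar\alpha_i\ge\bar c_i$. Similarly, $s_i<0$ forces $\alpha_i=C_i$, and $C_i-\bar\alpha_i\ge\bar c_i$. Thus $V+\sum_i\bar c_iE[(1-\chi_i)|s_i|]\le M$. Since also $\sum_i\bar c_id_i\le M$, we conclude that
\begin{equation}\label{eq:VM}
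V\le M,\qquad\sum_j\bar c_j\,E|s_j|\le2M .
\end{equation}

Fix a set $A$ in the support of $\mu$ and an index $i\in Z$ with $\alpha_i^A>0$. Then $i\in P^A$ by (ii). Also $i\notin A$, so $\pi_i<1-\eta$. By \eqref{eq:gap},
\[
-\Cov(\chi_i,s_i)=(1-\pi_i)d_i+\pi_iE[(1-\chi_i)s_i]\ge(1-\pi_i)\big(d_i-(1-\gamma)\pi_i\big)\ge a\,d_i .
\]
Apply \eqref{eq:affine} to the random function $f^B$, at $\x_i$, with the fixed coefficients $\lambda_{ij}^A$. Take covariances with $\chi_i$. Since $f^B(\x_j)=y_j(s_j^B+1)$ and $|\Cov(\chi_i,s_j)|\le E|s_j|$, this yields
\[
a\,d_i\le\sum_j|\lambda_{ij}^A|\,E|s_j|+\tilde S_i^A\nu_i .
\]
Multiply by $\alpha_i^A$ and sum over these indices $i$. By (iii), $\sum_{i\in P^A\cap Z}\alpha_i^A|\lambda_{ij}^A|\le(a/4)c_j^A$ for every $j$. Averaging over $A\sim\mu$ and using \eqref{eq:VM}, we get
\[
aM\le\frac a2M+\sum_{i\in Z}E[\alpha_i\tilde S_i]\,\nu_i .
\]
So $2M\le(4/a)\sum_{i\in Z}E[\alpha_i\tilde S_i]\nu_i$. Subtracting $M\ge\sum_{i\in Z}\bar\alpha_i\pi_i$ gives
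\begin{equation}\label{eq:offset}
V\le M\le E\sum_{i\in Z}\alpha_i\Big(\frac{4\tilde S_i\nu_i}{a}-\pi_i\Big).
\end{equation}

As $V>0$, some $\nu_i$ is positive, and $\nu_i=0$ whenever $\pi_i\in\{0,1\}$. Hence
\[
\beta_*=\max_{i:\,0<\pi_i<1}\Delta_i/h(\pi_i)
\]
is defined and positive, and $\nu_i^2\le\beta_*\pi_i(1-\pi_i)h(\pi_i)$ for every $i$. For $t\ge0$ and $\pi\in[0,1]$,
\[
\sqrt{t\,\pi(1-\pi)h(\pi)}-\pi\le\min\Big(\frac{\sqrt t}2,\ \sqrt{2t}\,\pi^{3/4}-\pi\Big)\le\varphi(t),
\]
because $\max_{\pi\ge0}(\sqrt{2t}\,\pi^{3/4}-\pi)=27t^2/64$. Using this in \eqref{eq:offset} with $t=16\tilde S_i^2\beta_*/a^2$ shows that $V\le U(\beta_*)$.

Condition on an index $i$ that attains $\beta_*$. For $\beta\ge\beta_*$ we have $U(\beta)\ge V$, so the minimum in \eqref{eq:psi} is smaller than $\min(V,U(\beta))$ by exactly $\Delta_i$. Therefore $\Psi$ decreases on average by at least $\Delta_i\int_{\beta_*}^\infty\beta^{-2}d\beta=h(\pi_i)$. This proves \eqref{eq:entropy} and Lemma~\ref{lem:count}.

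\medskip
\emph{Random restriction.} Include each index in $Z$ independently with probability $\rho$, and fix $B\in\mathcal B$. Condition (i) has probability $\rho^q$. It is independent of (ii), (iii) and $k_Z(B)$, which depend only on $Z\setminus B$. Condition (ii) has probability
\[
(1-\rho)^{n^B-|P^B|}\ge\exp\Big(-\rho\,\frac{n^B-|P^B|}{1-\rho}\Big).
\]
For one group $G$, the sum in (iii) has mean at most $\rho\kappa=a/8$ and variance at most $\rho\sum_p(L_{pG}^B)^2$. Cantelli's inequality states that $\Pr\{X\le EX+t\}\ge(1+\operatorname{Var}X/t^2)^{-1}$ for $t>0$. With $t=a/8$, the condition for $G$ thus has probability at least $\exp(-64\rho a^{-2}\sum_p(L_{pG}^B)^2)$. By Jensen's inequality,
\[
E_Z\,e^{-k_Z(B)}\ge\exp\Big(-24\rho a^{-2}\sum_p\alpha_p^B(\tilde S_p^B)^2\Big).
\]
The indicator of (ii), the indicators for the groups in (iii), and $e^{-k_Z(B)}$ are nonnegative nonincreasing functions of $Z$. By the inequality of Harris (1960), the expectation of a product of such functions under a product measure is at least the product of their expectations. Hence
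\[
E_Z\big[\mathbf 1\{B\in\F_Z\}\,e^{-k_Z(B)}\big]\ge\rho^qe^{-\rho\Phi^B}.
\]
Summing over $B$ and applying Lemma~\ref{lem:count}, we find that every list of $l+q$ instances satisfies
\begin{equation}\label{eq:count}
\sum_{B\in\mathcal B}e^{-\rho\Phi^B}\le(q+1)\big(e^{\varepsilon/4}/\rho\big)^q .
\end{equation}

\emph{Moments of the test error.} Let the $l+q$ instances be i.i.d. Given the instances outside $B$, all $q$ instances in $B$ are misclassified with probability $R(f^B)^q$. The left side of \eqref{eq:count} therefore has expectation $\binom{l+q}{q}E[R(f)^qe^{-\rho\Phi}]$. Since $\binom{l+q}q\ge l^q/q!$,
\[
E\bigg[\frac{\big(e^{-\varepsilon/4}\rho\,lR(f)\big)^q}{q!}\,e^{-\rho\Phi}\bigg]\le q+1 .
\]
Multiply by $z^q$, where $z=1-\varepsilon/4$, and sum over $q\ge0$:
\[
E\exp\Big(\rho\big(ze^{-\varepsilon/4}\,lR(f)-\Phi\big)\Big)\le(1-z)^{-2}=\frac{16}{\varepsilon^2}.
\]
By Markov's inequality, with probability at least $1-\delta$,
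\[
lR(f)\le\frac{e^{\varepsilon/4}}{z}\Big(\Phi+\frac1\rho\ln\frac{16}{\varepsilon^2\delta}\Big).
\]
Since $\rho\le\varepsilon/2048$,
\[
\ln\frac{e^{\varepsilon/4}}{z(1-\rho)}\le\frac\varepsilon4+\frac\varepsilon3+\frac\varepsilon{2047}\le\varepsilon\ln2\le\ln(1+\varepsilon).
\]
On the same event, every plan therefore satisfies
\[
lR(f)\le(1+\varepsilon)(n-|P|)+\frac{128}{a^2}\,Q+\frac{16\kappa}a\ln\frac{16}{\varepsilon^2\delta}.
\]
Here $128/a^2=K$. Also $\ln(16/(\varepsilon^2\delta))\le13\varepsilon^{-2}\ln(2/\delta)$, so the last term is at most $K\kappa\ln(2/\delta)$. \hfill$\blacksquare$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

B.~Bollob\'as. On generalized graphs. \emph{Acta Math. Acad. Sci. Hungar.}, 16, 1965.

O.~Bousquet, S.~Hanneke, S.~Moran and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020. arXiv:2005.11818.

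M.~C.~Campi and S.~Garatti. A theory of the risk for optimization with relaxation and its application to support vector machines. \emph{JMLR}, 22, 2021. arXiv:2004.05839.

G.~Cauwenberghs and T.~Poggio. Incremental and decremental support vector machine learning. \emph{NIPS 13}, 2001.

O.~Chapelle, V.~Vapnik, O.~Bousquet and S.~Mukherjee. Choosing multiple parameters for support vector machines. \emph{Machine Learning}, 46, 2002.

V.~Franc, P.~Laskov and K.-R.~M\"uller. Stopping conditions for exact computation of leave-one-out error in support vector machines. \emph{ICML}, 2008.

A.~Gr{\o}nlund, L.~Kamma and K.~G.~Larsen. Near-tight margin-based generalization bounds for support vector machines. \emph{ICML}, 2020. arXiv:2006.02175.

S.~Hanneke and A.~Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. \emph{ALT}, 2021. arXiv:2011.04586.

S.~Hanneke and A.~Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

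T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 1960.

T.~Jaakkola and D.~Haussler. Probabilistic kernel regression models. \emph{AISTATS}, 1999.

T.~Joachims. Estimating the generalization performance of an SVM efficiently. \emph{ICML}, 2000.

K.~G.~Larsen and N.~Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

C.-F.~Lin and S.-D.~Wang. Fuzzy support vector machines. \emph{IEEE Trans. Neural Networks}, 13, 2002.

S.~Okumura, Y.~Suzuki and I.~Takeuchi. Quick sensitivity analysis for incremental data modification and its application to leave-one-out CV in linear classification problems. \emph{KDD}, 2015. arXiv:1504.02870.

M.~Raginsky and B.~Recht. Separating geometry from probability in the analysis of generalization. arXiv:2604.19560, 2026.

I.~Sarafis, C.~Diou and A.~Delopoulos. Span error bound for weighted SVM with applications in hyperparameter selection. arXiv:1809.06124, 2018.

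Zs.~Tuza. Inequalities for two set systems with prescribed intersections. \emph{Graphs and Combinatorics}, 3, 1987.

V.~Vapnik and O.~Chapelle. Bounds on error expectation for support vector machines. \emph{Neural Computation}, 12:2013--2036, 2000.

S.~Wang, W.~Zhou, A.~Maleki, H.~Lu and V.~Mirrokni. Approximate leave-one-out for high-dimensional non-differentiable learning problems. arXiv:1810.02716, 2018.

C.-Y.~Yang et al. Confirming robustness of fuzzy support vector machine via $\xi$--$\alpha$ bound. \emph{Neurocomputing}, 2015.

T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Computation}, 15:1397--1437, 2003.

\endgroup
\end{document}
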